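\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{mainthm}{Theorem~\ref{thm:main}}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\median}{median}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\tail}[1]{#1_{\overline{[k/8]}}}

\newcommand{\mainstatement}{%
Let $T\subset\R^n$ be a set of unit vectors and let $0<\delta\le1/2$. Put
\[
L=\ln\frac n\delta,\qquad W=w(T)+\sqrt L,\qquad
\Delta=\frac{W}{\sqrt{Rk}}+\frac{W\sqrt L}{R\ln(e+kL/R)}.
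\]
For Count-Sketch with $R$ rows, $k$ columns and fully random hash functions,
with probability at least $1-\delta$, every $x\in T$ satisfies
\[
|\nu(x)-1|\lesssim\Delta+\frac1k
\qquad\text{and}\qquad
\Bigl|\median_u\norm{S_ux}_2-1\Bigr|\lesssim\Delta+\frac1{\sqrt k}.
\]}

\title{Uniform Concentration Bounds for Count-Sketch:\\
Gordon's Theorem with Square-Root Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Count-Sketch with $R$ rows of $k$ counters changes $R$ counters per update.
Its standard analysis uses $R=\Theta(\log N)$ rows to handle $N$ vectors at
once. We show that roughly the square root of this number suffices. Let
$T\subset\R^n$ be any set of unit vectors of Gaussian width at most $w$, where
$w\ge\sqrt{\log n}$, and let $\nu(x)$ be the average of the Euclidean norms of
the rows of the sketch of $x$. If the hash functions are fully random, then
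with probability $1-1/n$,
\[
\sup_{x\in T}|\nu(x)-1|\ \lesssim\ \frac{w}{\sqrt{Rk}}
+\frac{w\sqrt{\log n}}{R\log(e+(k/R)\log n)}+\frac1k .
\]
Relative error $\eps$ therefore takes $O(w^2/\eps^2)$ counters, as in Gordon's
theorem for dense Gaussian matrices, and only $O(w\sqrt{\log n}/\eps)$ rows. If
the sketch is instead measured in the Euclidean norm, every matrix of this
size needs $\Omega(w^2)$ nonzeros per column on some sets, even for constant
$\eps$.

For $N\ge n$ points we obtain a Johnson--Lindenstrauss embedding into a block
$\ell_1/\ell_2$ norm, of dimension $O(\eps^{-2}\log N)$ and sparsity
$O(\eps^{-1}\sqrt{\log N\log n})$. The lower estimate also holds in the
Euclidean norm, which gives an ``escape through a mesh'' theorem for sparse
matrices.

When $n\ge(Rk)^8$, the first two terms of the bound are optimal for
Count-Sketch up to constants: on an explicit set of width at most $w$, no
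decoder has relative error below a constant times the minimum of their sum
and~$1$.
\end{abstract}

\section{Introduction}

A basic task in sketching is to compress vectors $x\in\R^n$ by a random linear
map while retaining their lengths, simultaneously for all $x$ in a given set
$T$ of unit vectors. The benchmark is Gordon's theorem~\cite{G88}. It says
that $O(w(T)^2/\eps^2)$ Gaussian measurements preserve all lengths to within
$1\pm\eps$, where
\[
w(T)=\E\sup_{x\in T}\ip{g,x},\qquad g\sim N(0,I_n),
\]
is the \emph{Gaussian width} of $T$. This one statement contains the
Johnson--Lindenstrauss lemma and the restricted isometry property for sparse
vectors and low-rank matrices. Its drawback is that an update to one
coordinate of $x$ changes every measurement.

The usual remedy is the Count-Sketch of Charikar et al.~\cite{CCF02}, in which
an update changes one counter in each of $R$ rows of $k$ columns.
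Traditionally the columns supply accuracy $1/\sqrt k$ and the rows supply
failure probability $e^{-\Omega(R)}$~\cite{AMS99,CCF02,TZ12}. Minton and
Price~\cite{MP14} showed that this undersells the sketch. The error of a point
estimate has Gaussian tails at scale $1/\sqrt{Rk}$, as if all $Rk$ counters
were Gaussian measurements, down to probability $e^{-\Omega(R)}$. One cannot
go much further for a fixed vector, because two coordinates cancel in every
row with probability $(2k)^{-R}$. A union bound thus handles at most
$\exp(O(R\log 2k))$ vectors, which suggests that imitating Gordon's theorem
should take about $w(T)^2$ rows.

\paragraph{Our result.}
We show that about $w(T)$ rows are enough. In the analysis of~\cite{MP14},
extra rows do the work of columns. Here extra columns do the work of rows.

Row $u\in[R]$ of the sketch has hash functions $h_u:[n]\to[k]$ and
$s_u:[n]\to\{\pm1\}$, and stores the vector $S_ux\in\R^k$ given by
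\[
(S_ux)_b=\sum_{i:h_u(i)=b}s_u(i)x_i .
\]
We estimate $\norm{x}_2$ by the customary median of the row norms, or by their
mean
\[
\nu(x)=\frac1R\sum_{u=1}^R\norm{S_ux}_2 .
\]
The mean is a norm of the sketch, namely that of $\ell_1^R(\ell_2^k)$ up to
scaling. Neither estimator depends on $T$.

\begin{mainthm}
\mainstatement
\end{mainthm}

In particular, $R=\Theta(W\sqrt L/\eps)$ and $k=\Theta(W/(\eps\sqrt L))$ give
$|\nu(x)-1|\le\eps$ on all of $T$, using $O(W^2/\eps^2)$ counters.
Theorem~\ref{thm:point} gives a similar uniform bound for the usual point
estimates.

Theorem~\ref{thm:lower} shows that both terms of $\Delta$ are necessary,
including the logarithm in the denominator. It applies when $n\ge(Rk)^8$, to
every decoder, even one that knows $T$. Together the two theorems determine,
up to constants, the best error that Count-Sketch can guarantee on sets of
width $w\ge\sqrt{\ln n}$, provided $n\ge(Rk)^8$ and $R\le kw^2$.

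\paragraph{Implications.}
The number of rows is the number of nonzeros in each column of the sketching
matrix, a quantity that has been studied closely for embeddings into Euclidean
space. For $N$ points and dimension $O(\eps^{-2}\log N)$, Kane and
Nelson~\cite{KN14} achieve sparsity $O(\eps^{-1}\log N)$. H{\o}gsgaard et
al.~\cite{HKLNS} improve this when $n\ll N$, by a factor of at most
$\log(1/\eps)$, and extend the lower bound of Nelson and Nguyen~\cite{NN13} to
that regime. We obtain sparsity $O(\eps^{-1}\sqrt{\log N\log n})$ for $N\ge n$,
in the same dimension. This improves on~\cite{KN14} when $\log N\gg\log n$,
and on the $O(\log N)$ rows of the standard median analysis when
$\log N\gg\eps^{-2}\log n$.

For $K$-sparse vectors with $K\le n/\operatorname{polylog}n$, a Euclidean
restricted isometry with $O(K\log(n/K))$ measurements must have
$\Omega(K\log(n/K))$ nonzeros per column~\cite{NN13}. Measured by $\nu$, the
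same number of measurements needs only $O(\sqrt K\log n)$ nonzeros per column.

For general sets, the closest results are those of Bourgain, Dirksen and
Nelson~\cite{BDN15} and of Plan and Vershynin~\cite{PV25}. The first loses
polylogarithmic factors in the dimension and controls the sparsity through a
further complexity parameter of $T$. The second depends only on the width, and
needs sparsity of order $w(T)^2/\eps^2$ up to a logarithmic factor. Both
concern the Euclidean norm, so by~\cite{NN13} neither can avoid sparsity of
order $w(T)^2$ in general at Gordon's dimension.

Changing the norm is needed only for the upper estimate. The normalized
Euclidean norm of the sketch is at least $\nu(x)$, so it too is at least
$1-\eps$ on $T$. This is the half of Gordon's theorem on which convex signal
recovery rests~\cite{CRPW12}. For instance, nuclear norm minimization stably
recovers a given $d\times d$ matrix of rank $r$ from a Count-Sketch of its
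entries with $O(rd)$ counters and $O(\sqrt{rd\log d})$ rows.

\paragraph{Limitations.}
As in~\cite{MP14}, the hash functions are fully random. Our bounds concern the
number of counters and the number changed per update, and do not count the
space for the hash functions. The lower bound is for Count-Sketch, not for all
sparse matrices. It is also a worst case over sets of a given width, and
particular sets can be much easier. A $d$-dimensional subspace needs sparsity
only $O(\eps^{-1}\log d)$~\cite{H26}. For one-sided embeddings of subspaces, a
square-root scale of about $\sqrt{\log d}$ has recently appeared
in~\cite{BBG26}.

\paragraph{Our Techniques}
Suppose that $x$ is spread evenly over $M$ coordinates that share one counter
with aligned signs. That counter adds $M/R$ to the squared Euclidean norm of
the normalized sketch, but only about $\sqrt M/R$ to $\nu(x)$. This is where
the square root comes from. The work is to show that no vector of $T$ does
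much worse, in either direction.

We bound the increments of the estimator and then apply generic chaining, as
in the proofs of Gordon's theorem in~\cite{S06,LMPV17,PV25}. For unit vectors
$v,v'$ and a single row $S$,
\[
\norm{Sv}_2^2-\norm{Sv'}_2^2=\ip{Sa,Sd},\qquad a=v+v',\quad d=v-v'.
\]
The tails of this quantity are too heavy, because $Sa$ can be large. Our key
lemma (Lemma~\ref{lem:key}) says that dividing by
$(\norm{Sa}_2^2+\norm{a}_2^2)^{1/2}$ repairs this. The ratio concentrates as
well as a \emph{single counter} of the sketch of $d$, whatever $a$ is. The
proof combines standard decoupling~\cite{V18} with an identity that holds
because every column of $S$ has norm exactly one.

Passing from squared norms to norms supplies almost this normalization. It
fails only in rows where $Sv$ nearly vanishes. We deal with those rows by
placing the norm between two functions that are flat at zero, in the spirit of
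robust mean estimation~\cite{LM19}. The resulting increments are sub-Gaussian
with respect to $\norm{d}_2$ and subexponential with respect to
$\norm{d}_\infty$. Talagrand's theorems then bound the two chaining
functionals by $w(T)$ and $w(T)\sqrt{\log n}$.

For the lower bound, we average the coordinates that collide unusually often
with coordinate $1$. This gives a vector of small $\ell_1$ norm with nearly
the same sketch as $e_1$, and a small correction makes the sketches equal.
Guruswami, Manohar and Mosheiff~\cite{GMM22} construct compressible kernel
vectors of sparse matrices by a related cancellation along a tree.

\section{Preliminaries}

\paragraph{Notation}
We write $f\lesssim g$ or $g\gtrsim f$ if $f\le Cg$ for an absolute constant
$C$. Throughout, $n\ge2$, the set $T$ is nonempty, and all hash values are
independent and uniform. We let $\cone(T)=\{cv:c\ge0,\ v\in T\}$. Our
estimators are homogeneous, so bounds on $T$ extend to $\cone(T)$ by scaling.
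The vector $x_I$ agrees with $x$ on $I\subset[n]$ and is zero elsewhere.

The letter $S$ denotes one row of the sketch, viewed as a $k\times n$ matrix.
Its columns $S^i=s(i)e_{h(i)}$ are independent unit vectors. For a unit vector
$v$, expanding the square gives
\begin{equation}\label{e:var}
\E\norm{Sv}_2^2=1,\qquad
\E\bigl(\norm{Sv}_2^2-1\bigr)^2=\frac2k\sum_{i\ne j}v_i^2v_j^2\le\frac2k .
\end{equation}

\paragraph{Chaining}
For a metric $\rho$ on a finite set $T$, let
$\gamma_\alpha(T,\rho)=\inf\sup_{v\in T}\sum_{j\ge0}2^{j/\alpha}\rho(v,T_j)$.
The infimum is over subsets $T_j\subset T$ with $|T_0|=1$ and
$|T_j|\le2^{2^j}$. We use two published results.

\begin{fact}[{\cite[Theorem 3.5]{D15}}]\label{f:chain}
Let $\rho_1,\rho_2$ be metrics on a finite set $T$. Suppose that for all
$v,v'\in T$ and $t\ge0$,
\[
\Pr\bigl[|X_v-X_{v'}|>\sqrt t\,\rho_2(v,v')+t\,\rho_1(v,v')\bigr]\le2e^{-t}.
\]
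Then for $v_0\in T$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\sup_{v\in T}|X_v-X_{v_0}|\lesssim\gamma_2(T,\rho_2)+\gamma_1(T,\rho_1)
+\sqrt t\,\diam(T,\rho_2)+t\,\diam(T,\rho_1).
\]
\end{fact}

\begin{fact}[Talagrand~\cite{T94,T14}]\label{f:tal}
Let $T\subset\R^n$ be finite, and let $\xi\in\R^n$ have independent
coordinates with density $\frac12e^{-|z|}$. Then
$\gamma_2(T,\ell_2)\lesssim w(T)$ and
$\gamma_1(T,\ell_\infty)\lesssim\E\sup_{v\in T}\ip{\xi,v}$.
\end{fact}

We can write $\xi_i=\sqrt{2E_i}\,g_i$, with independent standard exponentials
$E_i$ and standard Gaussians $g_i$. Conditioned on the $E_i$, the
Sudakov--Fernique inequality bounds the expected supremum by
$w(T)\max_i\sqrt{2E_i}$. Since $\E\max_iE_i\le1+\ln n$, we recover the known
estimate~\cite{SBR15}
\begin{equation}\label{e:gamma1}
\gamma_1(T,\ell_\infty)\lesssim w(T)\sqrt{\ln n}.
\end{equation}

\section{Concentration Lemmas}

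We express all tail bounds through the function
\[
G(d)=\exp\Bigl(\frac1k\sum_{i=1}^n(\cosh d_i-1)\Bigr),\qquad d\in\R^n,
\]
which is the Poisson bound on the moment generating function of one counter of
$Sd$. The same bound holds for any unit combination of the counters.

\begin{lemma}\label{lem:linear}
For fixed $d\in\R^n$ and $y\in\R^k$ with $\norm y_2\le1$, we have
$\E\cosh\ip{y,Sd}\le G(d)$.
\end{lemma}
\begin{proof}
The power series of $\cosh$ shows that $\cosh(cz)-1\le z^2(\cosh c-1)$ for
$|z|\le1$. By symmetry and the independence of the columns,
\[
\E\cosh\ip{y,Sd}=\prod_i\frac1k\sum_{b=1}^k\cosh(d_iy_b)
\le\prod_i\Bigl(1+\frac{\cosh d_i-1}{k}\Bigr)\le G(d).\qedhere
\]
\end{proof}

The next lemma lets the combination depend on the sketch itself. Its
right-hand side does not involve $a$.

\begin{lemma}\label{lem:key}
For $a,d\in\R^n$ with $a\ne0$,
\[
\E\cosh\left(\frac{\ip{Sa,Sd}-\ip{a,d}}{2\sqrt{\norm{Sa}_2^2+\norm a_2^2}}\right)\le G(d).
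\]
\end{lemma}
\begin{proof}
Let $Q$ denote the numerator. Fix $S$ for now, and let $I$ be a uniformly
random subset of $[n]$. Since the columns of $S$ are unit vectors,
\begin{align*}
Q&=\sum_{i\ne j}a_id_j\ip{S^i,S^j}=4\E_I\ip{Sa_I,Sd_{I^c}},\\
\E_I\norm{Sa_I}_2^2&=\frac12\sum_ia_i^2+\frac14\sum_{i\ne j}a_ia_j\ip{S^i,S^j}
=\frac{\norm{Sa}_2^2+\norm a_2^2}{4}.
\end{align*}
Let $y_I=Sa_I/\norm{Sa_I}_2$, with $y_I=0$ if $Sa_I=0$, and put
$Z_I=\ip{y_I,Sd_{I^c}}$. Then $Q=4\E_I[\norm{Sa_I}_2Z_I]$, and Cauchy--Schwarz
gives
\[
Q^2\le4\bigl(\norm{Sa}_2^2+\norm a_2^2\bigr)\E_IZ_I^2 .
\]
The function $z\mapsto\cosh\sqrt z$ is increasing and convex on $[0,\infty)$.
Hence, for every $S$,
\[
\cosh\left(\frac{Q}{2\sqrt{\norm{Sa}_2^2+\norm a_2^2}}\right)
\le\cosh\sqrt{\E_IZ_I^2}\le\E_I\cosh Z_I .
\]
Now fix $I$ and average over $S$. The vector $y_I$ depends only on the columns
in $I$, and $Sd_{I^c}$ only on the others. Lemma~\ref{lem:linear} therefore
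gives $\E_S\cosh Z_I\le G(d_{I^c})\le G(d)$.
\end{proof}

Let $T$ be a set of unit vectors, and let $(Y_v)_{v\in T}$ be real random
variables determined by one row $S$. We call this family
\emph{$\kappa$-regular} if, for all $v,v'\in T$ and $\lambda\in\R$,
\[
\E\cosh\bigl(\lambda(Y_v-Y_{v'})\bigr)\le G\bigl(\kappa\lambda(v-v')\bigr)
\qquad\text{and}\qquad
\E\cosh(\lambda Y_v)\le G(\kappa\lambda v).
\]

\begin{lemma}\label{lem:regular}
Let $\phi:[0,\infty)\to\R$ be Lipschitz, with $\phi(1)=0$ and
$|\phi'(z)|\le\min\{z,1\}$ almost everywhere. Then $Y_v=\phi(\norm{Sv}_2)$ is
$4$-regular.
\end{lemma}
\begin{proof}
Because $\min\{z,1\}$ is concave, its average over an interval is at most its
value at the midpoint. So for $z,z'\ge0$,
\begin{equation}\label{e:phi}
|\phi(z)-\phi(z')|\le|z-z'|\min\Bigl\{\frac{z+z'}2,1\Bigr\}
\le\frac{2|z^2-z'^2|}{2+z+z'} .
\end{equation}
Take $z=\norm{Sv}_2$, $z'=\norm{Sv'}_2$, $a=v+v'$ and $d=v-v'$. If $a=0$ then
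$Y_v=Y_{v'}$, so assume $a\ne0$. We have $\ip{a,d}=0$ and
$z^2-z'^2=\ip{Sa,Sd}$. Also
$2+z+z'\ge\norm a_2+\norm{Sa}_2$. Thus
\[
|Y_v-Y_{v'}|\le\frac{2\,|\ip{Sa,Sd}-\ip{a,d}|}{\sqrt{\norm{Sa}_2^2+\norm a_2^2}},
\]
and Lemma~\ref{lem:key}, applied to $a$ and $4\lambda d$, gives the first
condition. Taking $z'=1$ in~\eqref{e:phi} gives
$|Y_v|\le2|z^2-1|/\sqrt{z^2+1}$. The second condition follows from
Lemma~\ref{lem:key} applied to $v$ and $4\lambda v$.
\end{proof}

Regular families concentrate uniformly when averaged over the rows.

\begin{lemma}\label{lem:chain}
Let $(Y_v)_{v\in T}$ be $\kappa$-regular, and let $Y_{u,v}$ be the copy of
$Y_v$ determined by row $u$. With $\delta$ and $\Delta$ as in
Theorem~\ref{thm:main}, with probability at least $1-\delta/(2n)$,
\[
\sup_{v\in T}\Bigl|\frac1R\sum_{u=1}^RY_{u,v}-\E Y_v\Bigr|\lesssim\kappa\Delta .
\]
\end{lemma}
\begin{proof}
There are finitely many choices of hash functions, so we may assume that $T$
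is finite. Let $X_v=\frac1R\sum_uY_{u,v}-\E Y_v$, and set $Y_0=X_0=0$. Fix
distinct $v,v'\in T\cup\{0\}$ and write $d=v-v'$. Let $D=Y_v-Y_{v'}$, and let
$D'$ be an independent copy of $D$. By Jensen's inequality, symmetry, and the
convexity of $\cosh$,
\[
\E e^{\lambda(D-\E D)}\le\E\cosh\bigl(\lambda(D-D')\bigr)
\le\E\cosh(2\lambda D)\le G(2\kappa\lambda d).
\]
Put $\Lambda=\ln(e+kL/R)\ge1$. For $|z|\le1$ we have
$\cosh(\Lambda z)-1\le e^\Lambda z^2$. Take $\lambda=\Lambda\mu/(2\kappa)$ and
multiply over the independent rows. For $|\mu|\le1/\norm d_\infty$ this gives
\[
\E\exp\Bigl(\mu\cdot\frac{\Lambda R}{2\kappa}(X_v-X_{v'})\Bigr)
\le G(\Lambda\mu d)^R\le e^{V\mu^2},\qquad V=\frac{Re^\Lambda}{k}\norm d_2^2 .
\]
Apply Markov's inequality with $\mu=\pm\min\{\sqrt{t/V},1/\norm d_\infty\}$.
For each $t>0$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{e:incr}
|X_v-X_{v'}|\le\frac{2\kappa}{\Lambda R}\bigl(2\sqrt{Vt}+t\norm d_\infty\bigr)
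=\frac{2\kappa}{\Lambda}\Bigl(\frac{2e^{\Lambda/2}\sqrt t}{\sqrt{Rk}}\norm d_2
+\frac tR\norm d_\infty\Bigr).
\end{equation}

This is the hypothesis of Fact~\ref{f:chain}, with $\rho_2$ and $\rho_1$
multiples of the $\ell_2$ and $\ell_\infty$ metrics. The diameter of $T$ is at
most $2$ in both norms. Fix $v_0\in T$ and take $t=\ln(6n/\delta)\lesssim L$.
Bound $\sup_v|X_v-X_{v_0}|$ by Fact~\ref{f:chain}, Fact~\ref{f:tal}
and~\eqref{e:gamma1}, and bound $|X_{v_0}|$ by~\eqref{e:incr} with $v'=0$.
Except with probability $3e^{-t}=\delta/(2n)$,
\[
\sup_{v\in T}|X_v|\lesssim\frac\kappa\Lambda
\Bigl(\frac{e^{\Lambda/2}W}{\sqrt{Rk}}+\frac{W\sqrt L}{R}\Bigr).
\]
Finally, $e^{\Lambda/2}/\sqrt{Rk}\le\sqrt e/\sqrt{Rk}+\sqrt L/R$, so the
right-hand side is $O(\kappa\Delta)$.
\end{proof}

\section{Count-Sketch}

\begin{theorem}\label{thm:main}
\mainstatement
\end{theorem}
\begin{proof}
Write $c_+=\max\{c,0\}$, and define
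\[
\psi(z)=\begin{cases}(z^2-1)/2&\text{if }0\le z\le1\\ z-1&\text{if }z\ge1,\end{cases}
\qquad\qquad \chi(z)=\tfrac14(1-z^2)_+^2 .
\]
Each of $\psi$, $|\psi|$ and $\chi$ satisfies the hypotheses of
Lemma~\ref{lem:regular}. Let $z_u=\norm{S_ux}_2$. By Lemma~\ref{lem:chain},
with probability at least $1-\delta$, the averages over $u$ of $\psi(z_u)$,
$|\psi(z_u)|$ and $\chi(z_u)$ are within $O(\Delta)$ of their expectations for
all $x\in T$. Assume that this holds.

To compute the expectations, note that
\[
\psi(z)=\tfrac12(z^2-1)-\tfrac12(z-1)_+^2,\qquad
(z-1)^2\le(z^2-1)^2,\qquad |\psi(z)|\le\tfrac12|z^2-1| .
\]
Together with~\eqref{e:var}, these give
\[
-\frac1k\le\E\psi(z_u)\le0,\qquad \E\chi(z_u)\le\frac1{2k},\qquad
\E|\psi(z_u)|\le\frac1{\sqrt{2k}} .
\]

We also have $z-1=\psi(z)-\frac12(1-z)_+^2$, and $(1-z)_+\le(1-z^2)_+$. Hence
\[
\psi(z)-2\chi(z)\le z-1\le\psi(z).
\]
Averaging over the rows gives $-2/k-O(\Delta)\le\nu(x)-1\le O(\Delta)$, which
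is the first claim.

For the second, at least half of the $z_u$ are at least as far from $1$ as
their median. Since $|z-1|\le2|\psi(z)|$,
\[
\Bigl|\median_uz_u-1\Bigr|\le\frac2R\sum_u|z_u-1|\le\frac4R\sum_u|\psi(z_u)|
\lesssim\Delta+\frac1{\sqrt k}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:params}
There is an absolute constant $C$ with the following property. Let $0<\eps<1$,
$L=\ln(n/\delta)$ and $W\ge w(T)+\sqrt L$, and take
\[
R=\Bigl\lceil\frac{CW\sqrt L}{\eps}\Bigr\rceil,\qquad
k=\Bigl\lceil\frac{CW}{\eps\sqrt L}\Bigr\rceil,
\]
so that $Rk=O(W^2/\eps^2)$. With probability at least $1-\delta$,
\[
(1-\eps)\norm x_2\le\nu(x)\le(1+\eps)\norm x_2\qquad\text{for all }x\in\cone(T).
\]
If $W\ge\sqrt L/\eps$, the same holds for the median of the row norms.
\end{corollary}
\begin{proof}
Each of $W/\sqrt{Rk}$, $W\sqrt L/R$ and $1/k$ is at most $\eps/C$. If
$W\ge\sqrt L/\eps$, then also $1/\sqrt k\le\eps/\sqrt C$.
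\end{proof}

\section{Concentration for Point Estimates}

The same chaining lemma applies to the estimator studied
in~\cite{CCF02,MP14},
\[
\wh x_i=\median_u\ s_u(i)\,(S_ux)_{h_u(i)} .
\]
Let $\tail x$ be $x$ with its $\lfloor k/8\rfloor$ largest coordinates in
magnitude set to zero. The classical guarantee for one vector holds for a
whole set at an additional cost of $\Delta$.

\begin{theorem}\label{thm:point}
In the setting of Theorem~\ref{thm:main}, with probability at least
$1-\delta$, every $x\in\cone(T)$ satisfies
\[
\norm{\wh x-x}_\infty\lesssim\frac{\norm{\tail x}_2}{\sqrt k}+\Delta\norm x_2 .
\]
\end{theorem}
\begin{proof}
Fix $i$. The error of one row on input $v$ is
$Z(v)=\ip{S^i,Sv_{[n]\setminus\{i\}}}$, which is linear in $v$. Conditioning on
$S^i$ and applying Lemma~\ref{lem:linear} gives $\E\cosh Z(d)\le G(d)$ for all
$d$. For a constant $C_1$ to be chosen, define
\[
\tau(v)=\frac{8\norm{\tail v}_2}{\sqrt k}+C_1\Delta,\qquad
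Y_v=\min\{|Z(v)|,\tau(v)\}.
\]
The quantity $\norm{\tail v}_2$ is the distance from $v$ to the set of
$\lfloor k/8\rfloor$-sparse vectors, so it is $1$-Lipschitz. With $d=v-v'$ we
therefore have $|Y_v-Y_{v'}|\le\max\{|Z(d)|,\,8\norm d_2/\sqrt k\}$, and
\[
\E\cosh\bigl(\lambda(Y_v-Y_{v'})\bigr)\le G(\lambda d)\,e^{32\lambda^2\norm d_2^2/k}
\le G(\lambda d)\,G(8\lambda d)\le G(9\lambda d).
\]
Since also $0\le Y_v\le|Z(v)|$, the family is $9$-regular, whatever the value
of $C_1$.

Coordinate $i$ collides with another of the $\lfloor k/8\rfloor$ largest
coordinates of $v$ with probability at most $1/8$. Otherwise
$Z(v)=Z(\tail v)$, and $\E Z(\tail v)^2\le\norm{\tail v}_2^2/k$. Thus
\[
\E Y_v\le\frac{\tau(v)}8+\frac{\norm{\tail v}_2}{\sqrt k}\le\frac{\tau(v)}4 .
\]
By Lemma~\ref{lem:chain}, except with probability $\delta/(2n)$, we have
$\frac1R\sum_uY_{u,v}\le\tau(v)/4+C_0\Delta$ for all $v\in T$, where $C_0$ is
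an absolute constant. For $C_1=8C_0$ this average is less than $\tau(v)/2$. So
fewer than half of the rows have error of magnitude at least $\tau(v)$, and
$|\wh v_i-v_i|<\tau(v)$. A union bound over $i$ completes the proof.
\end{proof}

\section{Concentration for Structured Signals}

We now apply Corollary~\ref{cor:params} with $\delta=1/n$ to standard choices
of $T$.

\begin{corollary}\label{cor:jl}
Let $0<\eps<1$. In each of the following cases, Count-Sketch with the stated
dimensions satisfies $|\nu(x)-\norm x_2|\le\eps\norm x_2$ for all the stated
$x$, with probability at least $1-1/n$.
\begin{enumerate}
\item For all differences $x$ of a given set of $N\ge n$ points:
\[
Rk=O(\eps^{-2}\log N),\qquad R=O\bigl(\eps^{-1}\sqrt{\log N\log n}\bigr).
\]
\item For all $K$-sparse vectors $x$, where $1\le K\le n$:
\[
Rk=O\bigl(\eps^{-2}K\log(en/K)\bigr),\qquad
R=O\bigl(\eps^{-1}\sqrt{K\log(en/K)\log n}\bigr).
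\]
\end{enumerate}
\end{corollary}
\begin{proof}
The corresponding sets of unit vectors have widths $O(\sqrt{\log N})$ and
$O(\sqrt{K\log(en/K)})$; see~\cite{V18}. Both expressions are
$\Omega(\sqrt{\log n})$.
\end{proof}

For recovery problems, let $A$ be the $Rk\times n$ matrix obtained by stacking
$S_1,\dots,S_R$ and dividing by $\sqrt R$. Its columns are unit vectors with
$R$ nonzeros each.

\begin{corollary}[Escape through a mesh]\label{cor:escape}
With the parameters of Corollary~\ref{cor:params}, with probability at least
$1-\delta$ we have $\norm{Ax}_2\ge(1-\eps)\norm x_2$ for all $x\in\cone(T)$.
\end{corollary}
\begin{proof}
By Cauchy--Schwarz,
$\norm{Ax}_2=\bigl(\frac1R\sum_u\norm{S_ux}_2^2\bigr)^{1/2}\ge\nu(x)$.
\end{proof}

The deduction in~\cite{CRPW12} of stable recovery from Gordon's theorem now
carries over to sparse measurements.

\begin{corollary}\label{cor:convex}
Fix $x\in\R^n$ and a function $f:\R^n\to\R$. Suppose that the unit vectors in
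the cone generated by $\{z-x:f(z)\le f(x)\}$ have width at most $w$, where
$w\ge\sqrt{\ln n}$. There are $R=O(w\sqrt{\log n})$ and $k$ with $Rk=O(w^2)$
for which the following holds with probability at least $1-1/n$. Whenever
$\norm{y-Ax}_2\le\eta$, every minimizer $x^*$ of $f(z)$ subject to
$\norm{y-Az}_2\le\eta$ satisfies $\norm{x^*-x}_2\le4\eta$.
\end{corollary}
\begin{proof}
The point $x$ is feasible, so $x^*-x$ lies in the cone. Also
$\norm{A(x^*-x)}_2\le2\eta$. Apply Corollary~\ref{cor:escape} with $\eps=1/2$.
\end{proof}

For the nuclear norm at a $d\times d$ matrix of rank $r\ge1$, one can take
$w=O(\sqrt{rd})$~\cite{CRPW12}. This gives the example in the introduction.

\section{Lower Bound on Norm Queries}

In this section we write $L=\ln n$ and $\Lambda=\ln(e+kL/R)$. For $w\ge2$,
consider
\[
T_w=\Bigl\{v\in\R^n:\ \norm v_2=1,\ \ \sum_{l\ge2}|v_l|\le\frac{w-1}{\sqrt{2\ln 2n}}\Bigr\}.
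\]
Since $\E|g_1|\le1$ and $\E\norm g_\infty\le\sqrt{2\ln2n}$, we have
$w(T_w)\le w$.

\begin{theorem}\label{thm:lower}
Suppose that $n$ exceeds an absolute constant, $n\ge(Rk)^8$, and
$w\ge\sqrt L$. With probability $1-O(n^{-1/2})$ over the hash functions, the
following holds. Any function $F$ with
$|F(Ax)-\norm x_2|\le\eps\norm x_2$ for all $x\in\cone(T_w)$ has
\[
\eps\gtrsim\min\Bigl\{1,\ \frac{w}{\sqrt{Rk}}+\frac{w\sqrt L}{R\Lambda}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Let $B=\sqrt R\,A$, with columns $b_1,\dots,b_n\in\{0,\pm1\}^{Rk}$, and
condition on $b_1$. The overlaps $c_l=\ip{b_1,b_l}$ for $l\ge2$ are
independent copies of a variable $c$. This variable is a sum of $R$
independent terms, each equal to $1$ with probability $1/(2k)$, to $-1$ with
probability $1/(2k)$, and to $0$ otherwise.

First, we find a weight function $p\ge0$ with
\begin{equation}\label{e:weight}
\E p(c)=1,\qquad \E p(c)^2\le2n^{1/4},\qquad
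J:=\E[c\,p(c)]\gtrsim\min\Bigl\{R,\ \sqrt{\frac{RL}k}+\frac L\Lambda\Bigr\}.
\end{equation}
We give one choice for each term of the sum, and use the better of the two.

Let $M(\theta)=\E e^{\theta c}=(1+(\cosh\theta-1)/k)^R\ge1$. The first choice
is $p(c)=e^{\theta c}/M(\theta)$, where $\sinh\theta=\sqrt{kL/(8R)}$. Then
\[
\E p(c)^2\le M(2\theta)\le\exp\Bigl(\frac{2R}k\sinh^2\theta\Bigr)=n^{1/4},
\]
and, because $\cosh\theta-1\le\sinh\theta$,
\[
J=\frac{M'(\theta)}{M(\theta)}=\frac{R\sinh\theta}{k+\cosh\theta-1}
\ge\frac12\min\Bigl\{R,\sqrt{\frac{RL}{8k}}\Bigr\}.
\]

For the second choice, let $\Lambda'=\ln(4+8kL/R)\lesssim\Lambda$ and
$j=\min\{R,\lfloor L/(4\Lambda')\rfloor\}$. Since $k\le n^{1/8}$ and $n$ is
large, we have $\Lambda'\le L/4$. Thus $1\le j\le L$ and
$j\gtrsim\min\{R,L/\Lambda\}$. Split the rows into $j$ groups of size at least
$R/(2j)$. Independently, each group contributes a nonzero term to $c$ with
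probability at least $\frac12\min\{1,R/(2jk)\}$. Given that there are at least
$j$ nonzero terms, the first $j$ are positive and the rest have nonnegative
sum with probability at least $2^{-j-1}$. Therefore
\[
\Pr[c\ge j]\ge\frac12\min\Bigl\{\frac14,\frac R{8jk}\Bigr\}^{j}
\ge\frac12e^{-j\Lambda'}\ge\frac12n^{-1/4}.
\]
The weight $p(c)=\mathbf 1[c\ge j]/\Pr[c\ge j]$ has $J\ge j$. This
establishes~\eqref{e:weight}.

Second, we construct a vector $z$ with
\begin{equation}\label{e:z}
z_1=0,\qquad Bz=b_1,\qquad \norm z_1\le3R/J .
\end{equation}
For $l\ge2$ we have $\E[p(c_l)b_l]=(J/R)b_1$. Indeed, the entries outside the
support of $b_1$ have mean zero, since their signs do not affect $c_l$. The
$R$ entries on that support contribute equally to $\E[p(c_l)c_l]=J$. Let
$n'=n-1$ and
\[
z'=\frac{R}{Jn'}\sum_{l\ge2}p(c_l)e_l,\qquad r=b_1-Bz' .
\]
Then $\E r=0$. As the columns are independent and $\norm{b_l}_2^2=R$,
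\[
\E\norm r_2^2\le\Bigl(\frac RJ\Bigr)^2\frac{2Rn^{1/4}}{n'} .
\]
Let $B'$ be $B$ without its first column. Since $\E[b_lb_l^\top]=I/k$ and
$\norm{b_lb_l^\top}_F=R$, independence also gives
\[
\E\norm{B'B'^\top-(n'/k)I}_F^2\le n'R^2 .
\]
By the inequalities of Chebyshev and Markov, the three events
\[
\norm{z'}_1\le\frac{2R}J,\qquad 2k\norm r_2^2\le\Bigl(\frac RJ\Bigr)^2,\qquad
B'B'^\top\succeq\frac{n'}{2k}I
\]
fail with probabilities at most $2n^{1/4}/n'$, $4Rkn^{1/4}/n'$ and
$4R^2k^2/n'$, respectively. Each is $O(n^{-1/2})$. When all three hold, there
is a solution of $Bz''=r$ with $z''_1=0$ and
$\norm{z''}_2^2\le(2k/n')\norm r_2^2$. It satisfies
\[
\norm{z''}_1^2\le n'\norm{z''}_2^2\le2k\norm r_2^2\le(R/J)^2,
\]
so $z=z'+z''$ satisfies~\eqref{e:z}.

Finally, set
\[
\lambda=\frac{J}{3R}\cdot\frac{w-1}{\sqrt{2\ln2n}},\qquad
x=(1+\lambda)e_1-\lambda z .
\]
Then $Ax=Ae_1$ and $\norm x_2\ge1+\lambda$, and both $x$ and $e_1$ lie in
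$\cone(T_w)$. The function $F$ takes the same value on their sketches, so
$1+\eps\ge(1-\eps)(1+\lambda)$ whenever $\eps<1$. Hence
$\eps\ge\lambda/(2+\lambda)\gtrsim\min\{1,\lambda\}$. By~\eqref{e:weight},
\[
\lambda\gtrsim\min\Bigl\{\frac w{\sqrt L},\ \frac{w}{\sqrt{Rk}}+\frac{w\sqrt L}{R\Lambda}\Bigr\},
\]
and $w\ge\sqrt L$ completes the proof.
\end{proof}

When $\lambda\ge1$, the kernel vector $e_1-z$ itself lies in $\cone(T_w)$. So
the same obstruction applies to the one-sided bound of
Corollary~\ref{cor:escape}. The theorem also shows that, at the size used in
Corollary~\ref{cor:params}, the number of rows there is optimal up to a
constant factor.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lower}, let $\eps$ be smaller than a
suitable absolute constant, and suppose that $Rk\le\beta w^2/\eps^2$ for some
$\beta\ge1$. If with probability at least $1/2$ some decoder has relative
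error at most $\eps$ on $\cone(T_w)$, then
\[
R\gtrsim\frac{w\sqrt{\ln n}}{\eps\ln2\beta}.
\]
\end{corollary}
\begin{proof}
Let $q=w\sqrt L/(\eps R)$. Then $kL/R=RkL/R^2\le\beta q^2$.
Theorem~\ref{thm:lower} gives $q\lesssim\Lambda\le\ln(e+\beta q^2)$, which
forces $q\lesssim\ln2\beta$.
\end{proof}

\end{document}
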